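# Fast agnostic rates under deterministic labels are equivalent to weak learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are deterministic, which assumptions on the labeling rule let a learner compete with a hypothesis class from fewer than $1/\epsilon^2$ examples, and how many fewer? We show that the answer is the cost of predicting slightly better than a coin flip. Suppose the labeling lies in an arbitrary known class, and $w(\gamma)$ examples are needed to gain an edge $\gamma$ wherever two hypotheses disagree. For a finite class $H$ and confidence $\delta\le1/|H|$, under a mild non-degeneracy condition, the sample complexity equals, up to universal constants,
$$\min\Big\{\frac r{\epsilon^2},\ \frac1\epsilon\inf_\gamma\Big(\frac r\gamma+\gamma\,w(\gamma)\Big)\Big\},\qquad r=\ln\frac{|H|}\delta .$$
A list version of weak learning extends the equivalence, up to logarithms, to all VC classes and confidence levels. We then determine the rates under two standard niceness assumptions, again up to logarithms. If the labeling has margin $\rho$ in a Hilbert space, every class of VC-dimension $d\le\rho^{-2}$ is learnable from $d^{2/3}\rho^{-2/3}/\epsilon$ examples, and this is optimal. Under Probabilistic Lipschitzness with exponent $\alpha$ in dimension $p$, the optimal sample complexity is $\epsilon^{-1-p/(3\alpha+p)}$. This beats the bounds for both empirical risk minimization and nearest neighbors for all $p$ and $\alpha$, and settles the closing question of Ben-David and Urner (2014).

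## 1. Introduction

Ben-David and Urner (2014) showed that deterministic labels alone rarely make agnostic learning easier. If two hypotheses can disagree on arbitrarily many points, order $1/\epsilon^2$ examples remain necessary. This covers halfspaces, decision trees and neural networks. Any improvement for such classes must come from further knowledge about the labeling rule. Their paper ends by asking what such knowledge buys, and in particular whether it can give rates that are good in both the accuracy and the dimension.

There are two obvious strategies. The learner can ignore the assumption and run empirical risk minimization (ERM), or it can use the assumption to learn the labeling rule outright. We show that both can be polynomially suboptimal. The relevant task is *weak learning* of the labeling, often from far too few examples to learn it well.

Our main result is the formula in the abstract. It is tight up to constants for each finite class at high confidence (Theorem 7), and for the hardest class of a given size at every confidence (Theorem 8). For an individual VC class at an arbitrary confidence, a list version of weak learning gives a characterization up to logarithms and a term of realizable order (Theorem 11).

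The lower bound uses a feature of deterministic labels: filtering examples according to their labels changes only the marginal distribution. By such filtering, one can make either of two hypotheses the better one, by an amount that the learner cannot detect. A learner that competes with the winner in both cases must beat both hypotheses, and so it is a weak learner on the region where they disagree.

To apply the formula, one needs weak learners that work from very small samples. We give a general construction, and use it to show that $k\le\rho^{-2}$ examples of a margin-$\rho$ labeling yield an edge of about $k\rho^2$. Table 1 lists the resulting rates.

**Table 1:** Sample complexity of competing with a class of VC-dimension $d$, for small $\epsilon$ and up to logarithms. The last column is tight in the worst case. The last row shows only the dependence on $\epsilon$.

| Assumption on the labeling | Learning the labeling | Optimal |
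|---|---|---|
| arbitrary on $K$ points | $K/\epsilon$ | $d^{2/3}K^{1/3}/\epsilon$ (Ben-David et al., 2026) |
| in a class of VC-dimension $K$ | $K/\epsilon$ | $d^{1/2}K^{1/2}/\epsilon$ (Example 9) |
| margin $\rho$, in any dimension | $\rho^{-2}/\epsilon$ | $d^{2/3}\rho^{-2/3}/\epsilon$ (Theorem 15) |
| Probabilistic Lipschitzness | $\epsilon^{-1-p/\alpha}$ | $\epsilon^{-1-p/(3\alpha+p)}$ (Theorem 17) |

## 2. Related work

Kääriäinen (2006) proved a $1/\epsilon^2$ lower bound under deterministic labels. Ben-David and Urner (2014) showed that, for unrestricted labelings, fast rates hold exactly when the class has finite diameter $K$, meaning that any two hypotheses disagree on at most $K$ points. Ben-David, Hanneke, Mansouri and Shaeiri (2026) improved the upper bound from $\tilde O(K/\epsilon)$ to $\tilde O(d^{2/3}K^{1/3}/\epsilon)$, and proved it tight for some classes. Their bound is the case of our formula in which the weak learner memorizes. Our results also cover classes of infinite diameter.

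Hu and Peale (2023) introduced the model in which the labeling comes from one class and the benchmark from another, under the name comparative learning. They characterized learnability, even for benchmarks of infinite VC-dimension, with upper and lower bounds that are a factor of about $1/\epsilon$ apart. We follow them and Alon et al. (2021) in using partial functions to express assumptions such as margins.

Our upper bound builds on Bousquet and Zhivotovskiy (2021), who in turn draw on the star algorithm of Audibert (2007). They obtain fast rates by abstaining where two selected hypotheses disagree. For classes of finite diameter, they fill in that region by pointwise majority votes. We fill it in with an arbitrary weak learner, and our converse shows that this strategy is optimal.

The sample complexity of weak learning was studied by Goldman et al. (1995), who observed that the VC-dimension does not determine it. Our weak learners turn a statistic that separates true from random labels into a predictor. That idea goes back to Yao (1982), and was applied to learning by Vadhan (2017) and Kothari and Livni (2017). To obtain high confidence, we average over prefixes as in Aden-Ali et al. (2023), and then threshold as in Mathiasen et al. (2026).

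## 3. Definitions

Labels are $\pm1$, learners may be randomized, and we make the usual measurability assumptions. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $0<\epsilon,\delta\le1/100$ and $L=\ln(1/\delta)$.

For a distribution $P$ over $\mathcal X\times\{\pm1\}$, the *edge* of $g:\mathcal X\to[-1,1]$ is $\mathrm{cor}_P(g)=\mathbb E[Yg(X)]$. For a classifier, this is $1-2\,\mathrm{Err}_P(g)$. We write $h\Delta h'$ for the region where $h$ and $h'$ disagree.

An assumption on the labeling is a class $F$ of possibly partial functions from $\mathcal X$ to $\{\pm1\}$. Let $\mathcal Q_F$ be the set of distributions under which $Y=f(X)$ almost surely for some $f\in F$. The benchmark $H$ is a class of total functions of finite VC-dimension. We put
$$r=\min\{\ln|H|,\ \mathrm{VCdim}(H)\ln(1/\epsilon)\}+L .$$

**Definition 1 (Sample complexity)** *A learner* succeeds *on $P$ if, with probability at least $1-\delta$, its output has error at most $\inf_{h\in H}\mathrm{Err}_P(h)+\epsilon$. We let $m[F,H](\epsilon,\delta)$ be the least sample size from which some learner succeeds on all $P\in\mathcal Q_F$.*

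**Definition 2 (Weak learning)** *For $R\subseteq\mathcal X$, let $w_R(\gamma,\delta)$ be the least sample size from which some learner outputs a classifier of edge at least $\gamma$, with probability at least $1-\delta$, for all $P\in\mathcal Q_F$ concentrated on $R$. Put $w_H=\sup_{h,h'\in H}w_{h\Delta h'}$. For such a function $w$ and $s\ge1$, put*
$$B(s,w)=\min\Big\{\frac s{\epsilon^2},\ \frac1\epsilon\inf_{0<\gamma\le1}\Big(\frac s\gamma+\gamma\,w(\gamma,\delta)\Big)\Big\}.$$

Lower bounds of order $1/\epsilon$ need an uninformative point on which to place most of the mass. The following conditions are used only for lower bounds.

**Definition 3 (Anchors)** *The pair $(F,H)$ is* anchored *if all members of $F\cup H$ equal $+1$ at some point $x_0$. It is* non-trivial *if there is a point at which each of the two classes takes both values.*

We use three standard facts, for which see Boucheron et al. (2005).

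- *ERM.* It succeeds on every distribution from $Cr/\epsilon^2$ examples.
- *Selection.* Given $s$ classifiers, $C\ln(s/\delta)/\gamma^2$ fresh examples suffice to pick one whose edge is within $\gamma$ of the best, except with probability $\delta/4$.
- *Relative deviations.* Let $\gamma\in[\epsilon,1]$, and let $\hat P$ be the empirical measure of $Cr/(\gamma\epsilon)$ examples. Except with probability $\delta/4$, all sets $A$ of the form $f\Delta f'$ or $\{(x,y):f(x)=y\ne f'(x)\}$, with $f,f'\in H$, satisfy
$$|P(A)-\hat P(A)|\le\tfrac\gamma{16}\hat P(A)+\tfrac\epsilon{100}.\tag{1}$$

The last fact follows from Theorem 5.1 of that survey, Sauer's lemma and the AM–GM inequality.

## 4. Fast rates and weak learning

### 4.1. From weak learners to fast rates

We select two hypotheses whose average is suboptimal by only a small fraction of the mass on which they disagree. A small edge on that region then makes up the difference.

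**Lemma 4** *Let $\gamma\in[\epsilon,1]$. For each region $R=h\Delta h'$ with $h,h'\in H$, let $\mathcal W_R$ be a learner that uses $k$ examples. There is a learner that uses $C(r/\gamma+\gamma k)/\epsilon$ examples and succeeds on every $P$ with the following property: whenever $P(R)\ge\epsilon/\gamma$, the learner $\mathcal W_R$ attains edge $\gamma$ on $P(\cdot\mid R)$ with probability at least $1-\delta/2$.*

**Proof** Draw a sample as in (1), and assume that (1) holds. Hats denote empirical quantities. Let $h$ be an ERM and put $D(f)=\hat P(f\Delta h)$. For all $f\in H$, (1) gives $D(f)\le2P(f\Delta h)+\epsilon/4$ and
$$\big|\mathrm{cor}(f)-\mathrm{cor}(h)-\widehat{\mathrm{cor}}(f)+\widehat{\mathrm{cor}}(h)\big|\le\tfrac\gamma8D(f)+\tfrac\epsilon4 .$$

Call $f$ a *rival* if $\widehat{\mathrm{cor}}(h)-\widehat{\mathrm{cor}}(f)\le\frac\gamma8D(f)$. Note that $h$ is a rival. Let $h'$ be a rival that maximizes $D$, and let $R=h\Delta h'$.

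A non-rival $f$ has $\mathrm{cor}(f)-\mathrm{cor}(h)\le\epsilon/4$, and a rival has $\mathrm{cor}(f)-\mathrm{cor}(h)\le\frac\gamma8D(h')+\epsilon/4$. Also, $\mathrm{cor}(h)-\mathrm{cor}(h')\le\frac\gamma4D(h')+\epsilon/4$. With $\mathrm{cor}^*=\sup_{f\in H}\mathrm{cor}(f)$, we obtain
$$\mathrm{cor}^*-\mathrm{cor}(h)\le\tfrac\gamma4P(R)+\tfrac\epsilon2,\qquad
\mathrm{cor}^*-\tfrac{\mathrm{cor}(h)+\mathrm{cor}(h')}2\le\tfrac\gamma2P(R)+\tfrac\epsilon2.\tag{2}$$

Now draw $n=\lceil C\gamma(k+L)/\epsilon\rceil$ fresh examples. If fewer than $2n\epsilon/\gamma$ fall in $R$, output $h$. Otherwise, run $\mathcal W_R$ on the first $k$ that fall in $R$, and predict with its output on $R$ and with $h$ elsewhere. By Chernoff bounds, except with probability $\delta/4$, the first branch is taken only if $P(R)\le4\epsilon/\gamma$, and the second only if $P(R)\ge\epsilon/\gamma$.

In the first branch, (2) bounds the excess error by $3\epsilon/4$. In the second, the complement of $R$ contributes exactly $(\mathrm{cor}(h)+\mathrm{cor}(h'))/2$ to the edge of the output. Unless $\mathcal W_R$ fails, $R$ contributes at least $\gamma P(R)$, and (2) bounds the excess error by $\epsilon/4$. ■

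### 4.2. From fast rates to weak learners

Fix $t,\mu\in(0,1/2]$, and an example $z_0$ that all hypotheses under discussion classify correctly. For a distribution $P$ and a classifier $h$, define the *tilt* $P^h$ by the following experiment. With probability $2\mu$, draw $(x,y)\sim P$ and keep it with probability $(1+t\,y\,h(x))/2$. If nothing is drawn or kept, output $z_0$.

A learner can simulate $P^h$ from examples of $P$. If $P\in\mathcal Q_F$ and $z_0=(x_0,+1)$ for an anchor $x_0$, then $P^h\in\mathcal Q_F$.

Call a list $h_1,\dots,h_M\in H$, with $M\ge2$, *$\sigma$-spread* under $P$ if $\sigma\le P(h_i\Delta h_j)\le16\sigma$ for all $i\ne j$.

**Lemma 5** *Let $h_1,\dots,h_M$ be $\sigma$-spread under $P$, and let $\mathcal A$ succeed on every $P^{h_i}$ from $n$ examples. Put $\kappa=\exp(128\,n\mu\sigma t^2)$. The output $g$ of $\mathcal A$ satisfies*
$$\mathrm{cor}_P(g)\ge\min_i\mathrm{cor}_P(h_i)+t\sigma-2\epsilon/\mu$$

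1. *except with probability $\delta+\kappa\sqrt\delta$, if $\mathcal A$ is run on $P^{h_1}$;*
2. *except with probability $\delta+\kappa/\sqrt M$, if $\mathcal A$ is run on $P^{h_i}$ for a uniformly random $i$.*

**Proof** Let $h$ be in the list. Since $h$ is correct on $z_0$,
$$\mathrm{cor}_{P^h}(g)-\mathrm{cor}_{P^h}(h)\le\mu\,\mathbb E_P[(1+tYh)Y(g-h)]
=\mu\big(\mathrm{cor}_P(g)-\mathrm{cor}_P(h)-2tP(g\Delta h)\big).$$
Hence any $g$ with excess error at most $\epsilon$ under $P^h$ satisfies
$$\mathrm{cor}_P(g)\ge\mathrm{cor}_P(h)+2tP(g\Delta h)-2\epsilon/\mu.\tag{3}$$
It suffices to establish (3) for some $h_i$ with $P(g\Delta h_i)\ge\sigma/2$.

We bound the $\chi^2$-divergence between $P^{h_i}$ and $P^{h_j}$. Treat the default output $z_0$ as a separate symbol, which can only increase the divergence. Let $\Delta=P(h_i\Delta h_j)$. The kept parts have $P$-densities at least $\mu/2$, which differ by $2\mu t$ on a set of mass $\Delta$ and agree elsewhere. The default probabilities are at least $1/4$ and differ by at most $2\mu t\Delta$. The divergence is therefore at most
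$$8\mu t^2\Delta+16\mu^2t^2\Delta^2\le256\mu\sigma t^2 .$$
Write $\Pr_i$ for the law of a run of $\mathcal A$ on $P^{h_i}$. By tensorization and Cauchy–Schwarz, every event $E$ satisfies
$$\Pr\nolimits_i(E)\le\kappa\sqrt{\Pr\nolimits_j(E)}.\tag{4}$$

For part 1, (4) shows that (3) holds for both $h_1$ and $h_2$, except with $\Pr_1$-probability $\delta+\kappa\sqrt\delta$. One of the two is at distance at least $\sigma/2$ from $g$.

For part 2, the events $E_i=\{P(g\Delta h_i)<\sigma/2\}$ are disjoint. By (4) and Jensen's inequality,
$$\frac1M\sum_i\Pr\nolimits_i(E_i)\le\kappa\Big(\frac1M\sum_i\Pr\nolimits_1(E_i)\Big)^{1/2}\le\frac\kappa{\sqrt M}.\qquad■$$

**Corollary 6** *Let $\mathcal A$ use $n\ge L/\epsilon$ examples, and let $h,h'\in H$. Put $t=2^{-12}L/(n\epsilon)$ and $\mu=4\epsilon/t$, and suppose $\mu\le1/2$. There is a learner that uses $CL/t^2$ examples and attains edge $t/8$, with probability at least $1-\delta$, on every $P$ concentrated on $h\Delta h'$ such that $\mathcal A$ succeeds on $P^h$ and $P^{h'}$.*

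**Proof** Apply part 1 of Lemma 5 with $\sigma=1$. Here $\kappa=\delta^{-1/8}$ and $t\sigma-2\epsilon/\mu=t/2$. The simulation draws a binomial number of examples from $P$, with mean $2^{-9}L/t^2$. We abandon it if this number exceeds $L/t^2$, which has probability at most $\delta$.

Thus, except with probability $2\delta+\delta^{3/8}\le\delta^{1/4}$, we obtain $g$ with $\mathrm{cor}_P(g)\ge t/2-|\mathrm{cor}_P(h)|$. Since $\mathrm{cor}_P(h')=-\mathrm{cor}_P(h)$, one of $g,h,h'$ then has edge at least $t/4$. Repeat eight times and apply selection with accuracy $t/8$. ■

### 4.3. Characterization of the sample complexity

**Theorem 7 (Equivalence with weak learning)** *Every pair $(F,H)$ satisfies $m[F,H](\epsilon,\delta)\le C\,B(r,w_H)$. Every anchored, non-trivial pair satisfies $m[F,H](\epsilon,\delta)\ge c\,B(L,w_H)$. In particular, for such a pair with $H$ finite and $\delta\le1/|H|$,*
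$$m[F,H](\epsilon,\delta)=\Theta\Big(\min\Big\{\frac r{\epsilon^2},\ \frac1\epsilon\inf_{0<\gamma\le1}\Big(\frac r\gamma+\gamma\,w_H(\gamma,\delta)\Big)\Big\}\Big),$$
*with universal constants.*

**Proof** Two runs followed by selection give $w_H(\gamma/2,\delta/2)\le2w_H(\gamma,\delta)+CL/\gamma^2$. For $\gamma\ge2\epsilon$, Lemma 4 with edge $\gamma/2$ now gives the bound $C(r/\gamma+\gamma w_H(\gamma,\delta))/\epsilon$. ERM gives the bound $Cr/\epsilon^2$, which also covers $\gamma<2\epsilon$.

For the lower bound, first put mass $2\epsilon$ on the point given by non-triviality, with either label, and the rest on the anchor. On one of these two distributions, a learner with $m$ examples fails with probability at least $(1-2\epsilon)^m/2$. Hence $m[F,H]\ge cL/\epsilon$, and it suffices to bound $n=\max\{m[F,H],\lceil L/\epsilon\rceil\}$ from below.

Define $t$ and $\mu$ as in Corollary 6. If $\mu>1/2$, then $n\ge cL/\epsilon^2\ge cB(L,w_H)$. Otherwise the corollary gives $w_H(t/8,\delta)\le CL/t^2$. Taking $\gamma=t/8$ yields $B(L,w_H)\le CL/(t\epsilon)\le Cn$. ■

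The size of the class enters the formula in the right way at every confidence level.

**Theorem 8** *Let $\mathcal X$ be finite and $d\ge1$. Suppose that all members of $F$ equal $+1$ at $x_0$, and that $F$ shatters $d$ points. Then*
$$\max_H\ m[F,H](\epsilon,\delta)=\Theta\big(B(d+L,\ w_{\mathcal X\setminus\{x_0\}})\big),$$
*with universal constants, where $H$ ranges over the classes of size at most $2^d$ that are anchored at $x_0$.*

The proof, in Appendix A, applies part 2 of Lemma 5 to a random class.

**Example 9** Two assumptions of the same VC-dimension can give different rates. In both cases below, we add an anchor to the domain and let $w=w_{\mathcal X\setminus\{x_0\}}$.

(a) Let $F$ consist of all labelings of $K$ points. Take the uniform marginal and a random labeling. With $k$ examples, the seen points contribute at most $k/K$ to the edge. The unseen points contribute a centered term of variance at most $1/K$. By Chebyshev's inequality, edge $\gamma$ is attainable with probability $1-\delta$ only if
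$$\gamma\le k/K+2/\sqrt K.\tag{5}$$
If $\gamma\ge4/\sqrt K$, then $\gamma w(\gamma,\delta)\ge\gamma^2K/2$. Otherwise $s/\gamma\ge s\sqrt K/4$. Hence $B(s,w)\ge c\min\{s/\epsilon^2,\ s^{2/3}K^{1/3}/\epsilon\}$. Lemma 13 below matches this for $L\le s\le K$.

(b) A total class $F$ of VC-dimension $K$ has $w(1/2,\delta)\le C(K+L)$. For $L\le s\le K$, taking $\gamma=\frac12\sqrt{s/K}$ gives $B(s,w)\le C\sqrt{sK}/\epsilon$. Now let $F$ be the parities on $\{0,1\}^K$, under the uniform marginal. After $K/2$ examples, a random parity is still uniform among at least $2^{K/2}$ orthonormal functions. Any classifier has correlation at least $\gamma$ with at most $\gamma^{-2}$ of them. So $w(\gamma,\delta)>K/2$ whenever $\gamma\ge2^{1-K/4}$, and $B(s,w)\ge c\min\{s/\epsilon^2,\sqrt{sK}/\epsilon\}$.

For an individual class at constant confidence, the two bounds of Theorem 7 can differ by a factor of order $r/L$. To close this gap, note that a weak learner on $h\Delta h'$ beats the worse of $h$ and $h'$ by a small amount. We ask the same for longer lists.

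**Definition 10 (Weak learning against lists)** *Let $v[F,H](\epsilon,\delta)$ be the least integer $n\ge r/\epsilon$ with the following property. Take any list $h_1,\dots,h_M\in H$ and any $\sigma\ge\epsilon/100$ such that $G=\sqrt{\sigma(\ln M+L)/n}$ is at least $\epsilon$. Then some learner with $n$ examples outputs $g$ with*
$$\mathrm{cor}_P(g)\ge\min_i\mathrm{cor}_P(h_i)+G,$$
*with probability at least $1-2\delta$, for all $P\in\mathcal Q_F$ under which the list is $\sigma$-spread.*

**Theorem 11** *Every anchored pair $(F,H)$ satisfies*
$$\frac{c\,m[F,H](\epsilon,3\delta)}{\ln^4(1/\epsilon)}\ \le\ v[F,H](\epsilon,\delta)\ \le\ C\Big(m[F,H](\epsilon,\delta)+\frac r\epsilon\Big).$$

Thus, matching the *best* member of a class costs essentially the same as slightly beating the *worst* member of each spread list in it. The proof is in Appendix B.

## 5. Labelings with a large margin

### 5.1. Weak learning from small samples

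Let $P^\circ$ be $P$ with the label replaced by a fair coin. Let $S_j$ and $S_j^\circ$ be samples of size $j$ from $P$ and $P^\circ$. A *potential* is a real function $\Phi$ on multisets of at most $k$ examples that changes by at most $1$ when an example is added. Its *gaps* are $G_j=\mathbb E\Phi(S_j^\circ)-\mathbb E\Phi(S_j)$.

**Lemma 12** *For every potential there is a learner that uses $3k$ examples and, for every $P$, outputs with probability at least $1-\delta/2$ a classifier of edge at least*
$$\frac2{k(k+1)}\sum_{j=1}^kG_j-C\sqrt{L/k}.$$

**Proof** Draw $k$ examples from $P$ and $k$ from $P^\circ$. Let $S_{ab}$ consist of the first $a$ of the former and the first $b$ of the latter, and put $\Phi_{ab}=\Phi(S_{ab})$. For $a+b<k$, define
$$g_{ab}(x)=\tfrac12\big[\Phi(S_{ab}+(x,-1))-\Phi(S_{ab}+(x,+1))\big]\in[-1,1].$$
The product $y\,g_{ab}(x)$ is the average of $\Phi(S_{ab}+(x,\pm1))$ minus $\Phi(S_{ab}+(x,y))$. Therefore
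$$\mathrm{cor}_P(g_{ab})=\mathbb E[\Phi_{a,b+1}-\Phi_{ab}\mid S_{ab}]-\mathbb E[\Phi_{a+1,b}-\Phi_{ab}\mid S_{ab}].$$

For fixed $a$, the first terms sum over $b$ to $\Phi_{a,k-a}-\Phi_{a0}+Z_a$, where $Z_a$ is a sum of at most $k$ martingale differences bounded by $2$. Likewise, for fixed $b$, the second terms sum over $a$ to $\Phi_{k-b,b}-\Phi_{0b}+Z'_b$. The interior terms on the diagonal $a+b=k$ cancel, which leaves
$$\sum_{a+b<k}\mathrm{cor}_P(g_{ab})=\sum_{j=1}^k(\Phi_{0j}-\Phi_{j0})+\sum_{a<k}Z_a-\sum_{b<k}Z'_b .$$

The right side has mean $\sum_jG_j$. By the Azuma and McDiarmid inequalities, each of its $4k$ terms is sub-Gaussian about its mean, with variance proxy $Ck$. By convexity of the exponential, so is their average. Hence the average $\bar g$ of the $k(k+1)/2$ functions $g_{ab}$ has the claimed edge, except with probability $\delta/4$.

Finally, $\bar g$ is the mean of $\mathrm{sign}(\bar g-\tau)$ over a uniform $\tau\in[-1,1]$. So one of these classifiers has edge at least that of $\bar g$. They form a class of VC-dimension at most $1$, and ERM over it with $k$ fresh examples loses at most $C\sqrt{L/k}$, except with probability $\delta/4$. ■

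As a first application, suppose that the domain is partitioned into cells. Call a cell *pure* if its label is almost surely constant.

**Lemma 13** *Let $s\ge L$ and $0<\gamma\le c_1$, for a universal constant $c_1$. Given a partition into at most $s/\gamma^3$ cells, $Cs/\gamma^2$ examples suffice to attain edge $\gamma$, with probability at least $1-\delta/2$, on every $P$ that gives mass at least $1/2$ to pure cells.*

**Proof** Let $K=s/\gamma^3$ and $k=\lceil C_1s/\gamma^2\rceil$, with $C_1$ large. For $c_1$ small, $k\le K$. Let $\Phi$ be the sum over cells of the number of minority labels in the cell.

Condition on a cell containing $N$ sample points. Its expected minority count is the Bernstein polynomial of a symmetric concave function, so it is largest for fair labels. Hence no cell contributes negatively to $G_j$. A pure cell with $N\ge2$ contributes at least $\lfloor N/2\rfloor/2\ge N/6$.

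Pure cells of mass at least $1/(4K)$ have total mass at least $1/4$. A sample point in such a cell shares it with another sample point with probability at least $(j-1)/(8K)$. Thus $G_j\ge j(j-1)/(192K)$. Lemma 12 gives edge $ck/K-C\sqrt{L/k}$, which is at least $\gamma$ for $C_1$ large. ■

For a class of diameter $K$, take the points of each disagreement region as cells. Lemmas 4 and 13 then give sample complexity $C(r+r^{2/3}K^{1/3})/\epsilon$, which recovers the upper bound of Ben-David et al. (2026).

### 5.2. The rate under a margin

Suppose that instances are represented in the unit ball of a Hilbert space. Let $F_\rho$ consist of the partial functions $x\mapsto\mathrm{sign}\langle v,x\rangle$ with $\|v\|\le1$, each defined where $|\langle v,x\rangle|\ge\rho$. The benchmark $H$ need not be related to this representation.

The VC-dimension of $F_\rho$ is about $\rho^{-2}$. We show that $F_\rho$ behaves like part (a) of Example 9, even when no point is ever seen twice.

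**Lemma 14** *For every $k\ge2$ there is a learner that uses $3k$ examples and, for every $P\in\mathcal Q_{F_\rho}$, attains with probability at least $1-\delta/2$ an edge of at least*
$$\frac{c\min\{1,k\rho^2\}}{\ln^3k}-C\sqrt{L/k}.$$

**Proof** Fix $v^*$ with $\|v^*\|\le1/\rho$ such that $u=Y\langle v^*,X\rangle\ge1$ almost surely. Put
$$\Lambda=16\ln k,\qquad U=\max\Big\{1,\frac{2592\Lambda^2}{k\rho^2}\Big\},\qquad q=P(u>U).$$
For a sample $S$ with Gram matrix $\Gamma$ and label vector $y$, define
$$\begin{aligned}
\mathcal R(S)&=\min_v\Big[\sum_i(y_i-\langle v,x_i\rangle)^2+\|v\|^2\Big]=y^\top(I+\Gamma)^{-1}y,\\
\mathcal T(S)&=\min_{J\subseteq S}\big[\mathcal R(S\setminus J)+\Lambda|J|\big],\\
\Psi(S)&=\sup_v\Big[\sum_i\phi(y_i\langle v,x_i\rangle)-\Lambda\|v\|^2\Big],\qquad\phi(z)=\mathbb 1[z\ge3]-3\cdot\mathbb 1[z<0].
\end{aligned}$$
The trimmed ridge objective $\mathcal T$ will detect the points of moderate margin, and $\Psi$ those of very large margin. Adding an example changes $\mathcal T$ by an amount in $[0,\Lambda]$, and $\Psi$ by an amount in $[-3,1]$. So $\Phi=(\mathcal T/\Lambda-\Psi)/4$ is a potential. Fix $j\le k$.

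*Step 1: Ridge regression fits true labels better than random ones.* Consider any distribution on the unit ball, and let $j\ge2$. Then
$$\mathbb E\mathcal R(S_j^\circ)-\mathbb E\mathcal R(S_j)=-j(j-1)\,\mathbb E\big[y_1y_2\,((I+\Gamma)^{-1})_{12}\big].$$
Condition on examples $3,\dots,j$. Put $A=I+\sum_{i\ge3}x_ix_i^\top$ and
$$a(x)=\langle x,A^{-1}x\rangle\le1,\qquad\psi(x)=\frac{A^{-1/2}x}{\sqrt{1+a(x)}} .$$
By the Schur complement formula, the leading $2\times2$ block of $(I+\Gamma)^{-1}$ is the inverse of $I+(\langle x_i,A^{-1}x_l\rangle)_{i,l\le2}$. With $b=\langle x_1,A^{-1}x_2\rangle$, this gives
$$-((I+\Gamma)^{-1})_{12}=\frac b{(1+a(x_1))(1+a(x_2))-b^2}
=\sum_{l\text{ odd}}\frac{\langle\psi(x_1),\psi(x_2)\rangle^l}{\sqrt{(1+a(x_1))(1+a(x_2))}} .$$
The series converges uniformly, since $\|\psi\|^2\le1/2$. Each term is a positive semidefinite kernel, so its product with $y_1y_2$ has nonnegative expectation. Keeping only $l=1$, we get
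$$\mathbb E\mathcal R(S_j^\circ)-\mathbb E\mathcal R(S_j)\ge j(j-1)\,\mathbb E_A\Big\|A^{-1/2}\,\mathbb E_{X,Y}\frac{YX}{1+a(X)}\Big\|^2\ge0.\tag{6}$$
For $j=1$ the difference is zero.

*Step 2: The size of the advantage.* Suppose $q\le1/2$. Apply (6) to the distribution in which $X$ is replaced by $0$ whenever $u>U$. Let $\tilde u=u\,\mathbb 1[u\le U]$ and $\bar u=\mathbb E\tilde u\ge1/2$. By Cauchy–Schwarz against $A^{1/2}v^*$, the squared norm in (6) is at least $(\bar u/2)^2/\langle v^*,Av^*\rangle$. Moreover,
$$\mathbb E\langle v^*,Av^*\rangle\le\rho^{-2}+k\,\mathbb E\tilde u^2\le kU(1+\bar u).$$
By Jensen's inequality, the difference in (6) is at least $j(j-1)/(24kU)$.

Let $J$ be the set of sample points with $u>U$. Whatever the labels, replacing these points by $0$ turns the ridge objective into $\mathcal R(S\setminus J)+|J|$. We also have $\mathcal R(S_j^\circ\setminus J)\le\mathcal R(S_j^\circ)$ and $\mathcal T(S_j)\le\mathcal R(S_j\setminus J)+\Lambda|J|$. Therefore
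$$\mathbb E\mathcal R(S_j^\circ)-\mathbb E\mathcal T(S_j)\ge\frac{j(j-1)}{24kU}-\Lambda jq\qquad\text{if }q\le\tfrac12.\tag{7}$$
For every $q$, the left side is nonnegative, by (6) and $\mathcal T\le\mathcal R$.

*Step 3: Trimming does not help random labels.* Fix the instances and a nonempty set $J$. By block inversion, $\mathcal R(S)-\mathcal R(S\setminus J)$ is a positive semidefinite quadratic form in $y$, of rank at most $|J|$ and norm at most $1$. So it is at most $\|\Pi y\|^2$ for an orthogonal projection $\Pi$ of rank $|J|$. For uniform $y$ and a standard Gaussian vector $\xi$,
$$\mathbb Ee^{\|\Pi y\|^2/4}=\mathbb Ee^{\langle\Pi\xi,y\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\xi\|^2/4}=2^{|J|/2}.$$
Thus the form exceeds $\Lambda|J|$ with probability at most $(\sqrt2k^{-4})^{|J|}$. The sum of these bounds over nonempty $J$ is at most $(1+\sqrt2k^{-4})^k-1\le1/k$. So $\mathcal T=\mathcal R$ except with probability $1/k$. Since $0\le\mathcal T\le\mathcal R\le k$,
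$$\mathbb E\mathcal T(S_j^\circ)\ge\mathbb E\mathcal R(S_j^\circ)-1.\tag{8}$$

*Step 4: Very large margins.* We use a perceptron covering argument, as in Zhang (2002). Given $v$, start from $v'=0$. While some $|\langle v-v',x_i\rangle|$ exceeds $1$, add $\pm x_i$ to $v'$, with the sign of that inner product. Each step decreases $\|v-v'\|^2$ by at least $1$, so the process stops after $T\le\|v\|^2$ steps. At that point,
$$\phi(y_i\langle v,x_i\rangle)\le\phi'(y_i\langle v',x_i\rangle),\qquad\text{where }\phi'(z)=\mathbb 1[z\ge2]-3\cdot\mathbb 1[z\le-2].$$

For fixed instances, at most $(2k)^T$ vectors $v'$ can arise in $T$ steps. For each of them, a random label gives $\mathbb Ee^{\phi'/2}\le1$, because $e^{1/2}+e^{-3/2}<2$. Hence
$$\mathbb Ee^{\Psi(S_j^\circ)/2}\le\sum_{T\ge0}(2ke^{-\Lambda/2})^T\le2,$$
and so $\mathbb E\Psi(S_j^\circ)\le2$. For the true labels, take $v=3v^*/U$. This yields
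$$\mathbb E\Psi(S_j)-\mathbb E\Psi(S_j^\circ)\ge jq-\frac{9\Lambda}{U^2\rho^2}-2.\tag{9}$$

*Step 5: Conclusion.* We claim that
$$4G_j\ge\frac{j(j-1)}{24kU\Lambda}-\frac{9\Lambda}{U^2\rho^2}-3 .$$
If $q\le1/2$, this follows from (7), (8) and (9), since the terms $jq$ cancel. If $q>1/2$, the term $jq$ in (9) already exceeds $j(j-1)/(24kU\Lambda)$, and we use that the left side of (7) is nonnegative. Summing over $j$,
$$\frac2{k(k+1)}\sum_j4G_j\ge\frac1{72U\Lambda}-\frac{18\Lambda}{kU^2\rho^2}-\frac6k\ge\frac1{144U\Lambda}-\frac6k .$$
Lemma 12 completes the proof. ■

**Theorem 15** *Let $d\ge1$ and $s=d+L\le\rho^{-2}$. Every class $H$ of VC-dimension at most $d$ satisfies*
$$m[F_\rho,H](\epsilon,\delta)=\tilde O\Big(\min\Big\{\frac s{\epsilon^2},\ \frac{s^{2/3}}{\rho^{2/3}\,\epsilon}\Big\}\Big),$$
*where $\tilde O$ hides powers of $\ln(1/(\rho\epsilon))$. If the space has dimension at least $\rho^{-2}$, some such class requires $c$ times this minimum.*

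**Proof** By Lemma 14, $3k$ examples give edge $\gamma=\sqrt{r/k}$ once $k\ge Cr\ln^6k$ and $k\ge Cr^{1/3}\rho^{-4/3}\ln^2k$. Both conditions hold for some $k=\tilde O(s^{1/3}\rho^{-4/3})$. Conditioning on a region preserves the margin. So Lemma 4, or ERM if $\gamma<\epsilon$, gives sample complexity $C\sqrt{rk}/\epsilon$. The other term in the minimum is attained by ERM.

For the lower bound, every labeling of $\lfloor\rho^{-2}\rfloor$ orthonormal vectors has margin $\rho$. Use one of them as the anchor, and apply Theorem 8 and Example 9(a). ■

For comparison, one could learn the large-margin separator, add it to $H$, and apply first-order bounds for ERM. This gives $\tilde O(\sqrt d/(\rho\epsilon))$, which is larger by a factor of $(d\rho^2)^{-1/6}$.

## 6. Learning under Probabilistic Lipschitzness

**Definition 16 (Urner and Ben-David, 2013)** *A deterministically labeled distribution on $[0,1]^p$ is $\alpha$-PL, for $\alpha>0$, if the following holds for all $\lambda>0$. The points that have a positive mass of oppositely labeled points at Euclidean distance less than $\lambda$ have total mass at most $\lambda^\alpha$.*

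For these distributions, the nearest neighbor bound is of order $\epsilon^{-1-p/\alpha}$, which improves on ERM only when $\alpha>p$. The assumption also restricts the marginal, so we apply the two reductions directly.

**Theorem 17** *Let $\theta=p/(3\alpha+p)$.*

1. *For every VC class $H$ on $[0,1]^p$, some learner succeeds on all $\alpha$-PL distributions from a sample of size*
$$C\Big(\frac r\epsilon+\frac{r^{(2+\theta)/3}\,(4p)^{\alpha\theta/2}}{\epsilon^{1+\theta}}\Big).$$
2. *Suppose that two members of $H$ disagree throughout a cube of side $\ell>0$, and agree at a point whose distance from the cube is at least $1$. Then every learner that succeeds on all $\alpha$-PL distributions needs $\Omega(\epsilon^{-1-\theta})$ examples as $\epsilon\to0$. The constant depends only on $p$, $\alpha$ and $\ell$.*

Halfspaces and decision stumps satisfy the hypothesis of part 2 for all $p\ge2$, with the cube $[0,1/4]^p$ and the point $(1,\dots,1)$.

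**Proof** For part 1, let
$$\gamma=\min\big\{c_1,\ r^{(1-\theta)/3}(4p)^{-\alpha\theta/2}(\epsilon/2)^\theta\big\}.$$
It suffices to succeed from $Cr/(\gamma\epsilon)$ examples. If $\gamma<\epsilon$, ERM does so. Otherwise, let $\lambda=(\epsilon/(2\gamma))^{1/\alpha}\le1$. Partition $[0,1]^p$ into at most $(2\sqrt p/\lambda)^p$ cubes of diameter less than $\lambda$. The choice of $\gamma$ makes this number at most $r/\gamma^3$.

By the PL condition, the impure cells have total mass at most $\lambda^\alpha=\epsilon/(2\gamma)$. So pure cells carry at least half of the mass of any region $R$ with $P(R)\ge\epsilon/\gamma$. Lemma 13 supplies the weak learners required by Lemma 4, with $k=Cr/\gamma^2$.

For part 2, we may take $\delta=1/100$. Suppose that, for some $a>0$ and arbitrarily small $\epsilon$, a learner succeeds from $n=\lceil a\epsilon^{-1-\theta}\rceil$ examples. The parameters of Corollary 6 are then $t=\Theta(\epsilon^\theta/a)$ and $\mu=\Theta(a\epsilon^{1-\theta})$, and both tend to $0$.

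Let $N=\lfloor\ell(2\mu)^{-1/\alpha}\rfloor$. Place in the cube a grid of $K=N^p$ points with spacing $\ell/N$. Let $z_0$ be the distant point, labeled as the two hypotheses label it.

For any deterministically labeled $P$ on the grid, both tilts are $\alpha$-PL. Indeed, no point is counted when $\lambda\le\ell/N$. When $\ell/N<\lambda\le1$, only grid points are counted, and their mass is at most $2\mu\le(\ell/N)^\alpha$. For $\lambda>1$ the condition is vacuous.

Corollary 6 therefore gives edge $t/8$ from $C/t^2$ examples, for all labelings of the grid. By (5), this forces $Kt^3\le C$. On the other hand, $(1-\theta)p/\alpha=3\theta$, so $Kt^3=\Theta(a^{-3-p/\alpha})$, with constants depending only on $p,\alpha,\ell$. This is a contradiction when $a$ is small. ■

## 7. Discussion

Ben-David and Urner (2014) asked whether niceness of the data can give rates that are efficient in both $1/\epsilon$ and the dimension. Under Probabilistic Lipschitzness, Theorem 17 gives the exact exponent. It is below $2$ in every dimension, and for fixed $\alpha$ the prefactor is polynomial in $p$.

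However, no bound of the form $\mathrm{poly}(p)\,\epsilon^{-2+\eta}$ with fixed $\eta>0$ is possible, however large $\alpha$ is. All deterministically labeled distributions on $\{0,1\}^p$ are $\alpha$-PL for every $\alpha$, and two stumps can disagree on half of these points. Theorem 7 and Example 9(a) then give the lower bound $c\min\{\epsilon^{-2},2^{p/3}/\epsilon\}$. A margin assumption avoids this obstacle, since the rate in Theorem 15 is linear in $1/\epsilon$ and free of the dimension.

The reduction in Corollary 6 only filters examples and compares ten classifiers, so it is computationally efficient. Suppose that a polynomial-time learner competes with the two hypotheses that are constant off the anchor, using $\epsilon^{-2+\eta}$ examples times a polynomial in the instance size. Then $F$ is weakly learnable in polynomial time, and hence PAC learnable by boosting (Schapire, 1990). For efficient learners, any polynomial improvement on $1/\epsilon^2$ for this class is therefore as hard as learning the labeling rule itself.

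Two questions remain open. Our margin learner evaluates non-convex potentials, and we do not know whether its rate is attainable in polynomial time. We also have not determined which of the logarithmic factors in Theorems 11, 15 and 17 are necessary.

## Appendix A. Proof of Theorem 8

Write $w=w_{\mathcal X\setminus\{x_0\}}$. The upper bound follows from Theorem 7, since $w_H\le w$ and $r\le d+L$. If $d\le20L$, the lower bound follows from Theorem 7 for the two hypotheses that are constant off $x_0$. So assume $d>20L$.

Let $m$ be the maximum in the statement. Ehrenfeucht et al. (1989) show that realizable learning of $d$ shattered points, next to a heavy point of fixed label, needs $cd/\epsilon$ examples. Hence $m\ge cd/\epsilon$, and it suffices to show that $n=\max\{m,\lceil d/\epsilon\rceil\}$ is at least $cB(d,w)$.

Put $t=2^{-12}d/(n\epsilon)$ and $\mu=16\epsilon/t$. If $\mu>1/2$, then $n\ge cd/\epsilon^2$ and we are done. Otherwise, we build a weak learner for $P\in\mathcal Q_F$ concentrated off $x_0$. It forms three kinds of candidates.

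1. Draw $M=2^d$ functions $h_i$ with independent uniform signs off $x_0$, and with $h_i(x_0)=+1$. Every $-h_i$ is a candidate.
2. Run the $n$-example learner for this class on $P^{h_i}$, for a uniformly random $i$. Its output $g$ is a candidate. Abandon the run if it needs more than $d/t^2$ examples from $P$. The expected number is $2^{-7}d/t^2$, so this has probability at most $e^{-d}$.
3. Memorize $Cd$ examples. The two extensions that are constant on the unseen points are candidates.

Call a point *heavy* if its mass exceeds $1/(96d)$.

Suppose that the heavy points have total mass more than $1/4$. As long as the memorized mass is below $1/8$, each draw hits a new heavy point with probability at least $1/8$, and $12d$ such hits bring the memorized mass to $1/8$. So it reaches $1/8$ except with probability $e^{-d}$. The average edge of the two extensions equals the memorized mass, so one of them has edge at least $1/8$.

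Suppose instead that the heavy points have total mass at most $1/4$. For $i\ne j$, the light points in $h_i\Delta h_j$ have expected mass at least $3/8$. By Hoeffding's inequality, their mass is below $1/4$ with probability at most $e^{-3d}$. So the list is $\frac14$-spread except with probability $e^{-d}$. In part 2 of Lemma 5 we have $\kappa=e^{d/8}$. Thus, except with probability $\delta+e^{-d/5}$,
$$\mathrm{cor}_P(g)\ge\min_i\mathrm{cor}_P(h_i)+t/8 .$$
Then either $g$ or some $-h_i$ has edge at least $t/16$.

In both cases, some candidate has edge at least $t/16$, except with probability $2\delta$. Repeat the construction twice and apply selection with accuracy $t/32$. This shows $w(t/32,\delta)\le Cd/t^2$, and therefore $B(d,w)\le Cd/(t\epsilon)\le Cn$. ■

## Appendix B. Proof of Theorem 11

**The second inequality.** Let $n=\max\{m[F,H](\epsilon,\delta),\lceil r/\epsilon\rceil\}$ and $N=C_2n$, for a large integer $C_2$. We verify Definition 10 with sample size $N$. Fix a list that is $\sigma$-spread under $P$, with $G=\sqrt{\sigma(\ln M+L)/N}\ge\epsilon$. Put $\gamma=G/\sigma$, so that
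$$\epsilon\le\gamma=\frac{\ln M+L}{NG}\le\frac{\ln M+L}{C_2n\epsilon}.$$

Suppose $\ln M\le4L$, and let $t$ be as in Corollary 6. Then $\gamma\le Ct/C_2$. For $C_2$ large, the corollary applies and gives edge $t/8\ge\gamma$ on $h_1\Delta h_2$. Since $N\sigma\ge L/\gamma^2$, enough examples fall in that region except with probability $\delta$. Use the weak hypothesis there and $h_1$ elsewhere. The resulting edge is at least $(\mathrm{cor}_P(h_1)+\mathrm{cor}_P(h_2))/2+\gamma\sigma$, as required.

Suppose $\ln M>4L$. By Haussler (1995), a $\sigma$-separated subset of $H$ has log-size at most $C\,\mathrm{VCdim}(H)\ln(e/\sigma)$. Hence $\ln M\le Cr$, and $\gamma\le1/10$ for $C_2$ large. Apply part 2 of Lemma 5 with $\mu=1/2$ and $t=5\gamma$. It uses $n$ examples, and its gain is $5G-4\epsilon\ge G$. Moreover,
$$\kappa=\exp\big(1600(\ln M+L)/C_2\big)\le M^{1/4}.$$
The failure probability is therefore at most $\delta+M^{-1/4}\le2\delta$.

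**The first inequality.** Let $n=v[F,H](\epsilon,\delta)$ and $J=\lceil\log_2(20/\epsilon)\rceil$. Draw $Cr/\epsilon$ examples, assume that (1) holds with $\gamma=1$, and let $D(f,f')=\hat P(f\Delta f')$. Let $V_0$ be a maximal subset of $H$ with pairwise $D$-distances at least $\epsilon/10$.

By Sauer's lemma, $\ln|V_0|\le Cr$. By (1), true and empirical distances within $V_0$ agree up to a factor of $2$. Also, the best member $f^*$ of $V_0$ has edge within $\epsilon/2$ of the best in $H$.

For $V\subseteq V_0$, let $s(V)$ be the largest value of $\sqrt{\sigma(\ln M+L)/n}$ over all $\sigma$ and all lists of $M\ge2$ members of $V$ whose pairwise $D$-distances lie in $[2\sigma,8\sigma]$. Put $s(V)=0$ if $|V|=1$. Such lists are $\sigma$-spread and have $\sigma\ge\epsilon/80$. The learner can compute $s(V)$, and $s(V_0)\le C$.

**Claim 18** *Fix $V\subseteq V_0$. With $n'=CnJ^3$ fresh examples, all differences $\mathrm{cor}_P(f)-\mathrm{cor}_P(f')$ with $f,f'\in V$ are estimated to within $\eta(V)=(s(V)+\epsilon)/10$, except with probability $\delta e^{-J}$.*

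**Proof** Choose nested sets $N_0\subseteq\dots\subseteq N_J=V$, where $N_j$ is maximal with pairwise $D$-distances greater than $2^{-j}$. The set $N_0$ is a single point. Give each member of $N_j$ a parent in $N_{j-1}$ within distance $2^{1-j}$, with members of $N_{j-1}$ being their own parents.

Children of a common parent have pairwise distances in $[2^{-j},4\cdot2^{-j}]$. So a group of $M\ge2$ such children satisfies $\ln M+L\le2^{j+1}n\,s(V)^2$. Multiplying group sizes across levels, we find that whenever $N_j\ne N_{j-1}$,
$$\ln|N_j|+L\le2^{j+2}n\,s(V)^2 .$$

For a child $f$ at level $j$ with parent $f'$, the variable $Y(f-f')(X)$ is bounded by $2$ and has second moment at most $C2^{-j}$. Put $x_j=CJ(\ln|N_j|+L)\le CJr$. By Bernstein's inequality and a union bound, except with probability $\delta e^{-J}$, every such link is estimated to within
$$C\Big(\sqrt{2^{-j}x_j/n'}+x_j/n'\Big)\le C\Big(s(V)\sqrt{nJ/n'}+Jr/n'\Big).$$
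Any two members of $V$ are joined by at most $2J$ links. Since $n\ge r/\epsilon$, the claim follows. ■

The learner now proceeds in rounds, with a fresh sample of size $n'$ in each. Let $V_{l+1}$ consist of the members of $V_l$ whose empirical edge is within $\eta(V_l)$ of the largest. On the event of the claim, $V_{l+1}$ contains $f^*$, and all its members have edge at least $\mathrm{cor}_P(f^*)-2\eta(V_l)$. There are three cases.

- If $s(V_l)\le2\epsilon$, output any member of $V_{l+1}$. Its excess error is at most $\epsilon$.
- If $s(V_l)>2\epsilon$ and $s(V_{l+1})\ge s(V_l)/2$, run the learner of Definition 10, on fresh examples, for a list attaining $s(V_{l+1})$. Its gain is $s(V_{l+1})\ge2\eta(V_l)$. So its output is at least as good as $f^*$, except with probability $2\delta$.
- Otherwise $s$ has halved, and we continue to the next round.

Since $s(V_0)\le C$, there are at most $CJ$ rounds. By increasing the constant in $n'$, we can make the claim hold in all of them except with probability $\delta/2$. The total failure probability is at most $3\delta$, and the total sample size is at most $CnJ^4$. ■
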